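# Stagnation of block GMRES after random replacement of dependent basis vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent block Arnoldi vectors are often replaced by random ones. We determine what this does to the stagnation of block GMRES and to the existence of the block FOM iterates. We assume exact arithmetic, a nonsingular matrix of order $n$, block size $L$, iterations $j\le n/L$, and independent replacement vectors that have densities. With complex replacement vectors, each dimension they contribute to the search space almost surely lowers the nullity of the square block Hessenberg matrix by one, until that matrix is nonsingular. No other choice of vectors does better. Almost surely, no unconverged column stagnates once a random vector is in use, and for $L\ge2$ block FOM fails to exist in at most $L-2$ further iterations. This bound is sharp. For real data and real replacement vectors we prove the same formula with exactly one correction, a parity obstruction caused by skew-symmetry. As a consequence, skew-symmetric matrices are the only nonsingular real matrices for which GMRES stagnates on a set of real right-hand sides of positive measure.

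**Key words.** Block Krylov subspace methods, GMRES, FOM, stagnation, breakdown, random vectors

**AMS subject classifications.** 65F10, 15A03, 15A63

## 1. Introduction

For a linear system with one right-hand side, GMRES [11] makes no progress at an iteration exactly when the Full Orthogonalization Method (FOM) has no iterate there [3]. Soodhalter [14] extended this connection to the block methods for

$$AX=B,\qquad A\in\mathbb F^{n\times n},\quad B\in\mathbb F^{n\times L},$$

where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. In the block setting, stagnation at iteration $j$ is measured by the nullity $\nu_j$ of the square block Hessenberg matrix $H_j$. The analysis in [14] includes breakdowns of the block Arnoldi process, which are treated by replacing dependent basis vectors with random ones [1, 13]. It describes the consequences of each value of $\nu_j$, but not which value occurs after a replacement. In particular, the formula relating the two methods after a breakdown assumes that $H_j$ is nonsingular, and in the example with a breakdown the later stagnation is left unpredicted [14, Sections 3.4 and 4.2].

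We ask whether the random vectors put an end to stagnation, and if so, how soon. Let $d_j$ be the nullity that would occur if dependent vectors were discarded, and let $\delta_j$ be the number of dimensions lost by discarding them. Both depend only on $A$ and the initial residual. We prove that, for nonsingular $A$ and $jL\le n$,

$$\nu_j=\max\{d_j-\delta_j,\ \varepsilon_j\}\qquad\text{almost surely}.\tag{1.1}$$

Here $\varepsilon_j=0$ if $\mathbb F=\mathbb C$. If $\mathbb F=\mathbb R$, then $\varepsilon_j=1$ when $n-jL$ is odd and the compression of $A^{-1}$ to the orthogonal complement of the search space is skew-symmetric, and $\varepsilon_j=0$ otherwise. The value of $\varepsilon_j$ is almost surely constant. We give a test for it that involves no random vectors, provided no purely imaginary eigenvalue of $A$ has geometric multiplicity above one.

Formula (1.1) allows any Jordan structure and any number of breakdowns. It also covers random columns appended to the starting block on purpose, as in [8].

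Earlier work on stagnation constructs or characterizes data for which it occurs; see [16] for one right-hand side and [9, 15] for block GMRES. Closer in method are Joubert's study of the likelihood of breakdown in Lanczos methods [6] and Kaltofen's analysis of the block Wiedemann algorithm with random left and right blocks [7]. We use their principle that a minor depending polynomially on random data vanishes either always or almost never. The difficulty is to decide which. Here part of the space is prescribed and may be as degenerate as possible, and the same random vectors occur on both sides of $A$. To our knowledge, the resulting rank has not been determined before.

Section 2 describes the algorithm and collects the tools we need. Section 3 proves (1.1) and its consequences. Section 4 works out examples, including two from [14], and Section 5 concludes.

Throughout, $A$ is nonsingular and arithmetic is exact. Subspaces, polynomials and dimensions are over $\mathbb F$ unless stated otherwise. The range of a matrix is $\mathcal R(\cdot)$, and $e_i$ is the $i$th unit vector. "Null" and "almost every" refer to Lebesgue measure, with $\mathbb C^n$ identified with $\mathbb R^{2n}$.

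## 2. Background

### 2.1. The block Arnoldi process with random replacement

For a vector or block $Z$, let $\mathbb K_m(A,Z)$ be the span of the columns of $Z,AZ,\dots,A^{m-1}Z$, with $\mathbb K_0(A,Z)=\{0\}$. Let $F_0=B-AX_0$. We allow $F_0$ to be rank deficient, so appending random columns to the starting block amounts to appending zero columns to $F_0$.

Let $g_1,g_2,\dots$ be independent random vectors, each with a density on $\mathbb F^n$. The process builds $W_j=[V_1,\dots,V_j]\in\mathbb F^{n\times jL}$ with orthonormal columns. We consider only iterations with $jL\le n$. The search space $\mathcal S_j=\mathcal R(W_j)$ is obtained from $\mathcal R(F_0)$ if $j=1$, and from $\mathcal S_{j-1}+A\mathcal S_{j-1}$ if $j>1$, by adjoining unused vectors $g_i$ until the dimension is $jL$. Orthogonalizing the adjoined vectors does not change this space. By induction,

$$\mathcal S_j=\mathbb K_j(A,F_0)+\sum_{i=1}^t\mathbb K_{m_i}(A,g_i),\qquad j\ge m_1\ge\dots\ge m_t\ge1,\tag{2.1}$$

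where $g_i$ was introduced in the block $V_{j-m_i+1}$. The sum need not be direct, since the sequence generated by a replacement vector may itself break down.

A matrix with polynomial entries attains its maximal rank outside a null set. Another induction on $j$ therefore shows that $t,m_1,\dots,m_t$ are almost surely equal to constants determined by $A$, $F_0$ and $j$. We use these constants from now on.

The block GMRES residual $F_j$ is the orthogonal projection of $F_0$ onto $(A\mathcal S_j)^\perp$. The block FOM iterate is defined when $H_j=W_j^*AW_j$ is nonsingular; see [10, Section 6.12].

### 2.2. Stagnation and the nullity of the Hessenberg matrix

For a subspace $\mathcal S$, put

$$\mathcal N(\mathcal S)=\{w\in\mathcal S: Aw\perp\mathcal S\},\qquad \mathcal N'(\mathcal S)=\{x\in\mathcal S:x\perp A\mathcal S\}.$$

These are the right and left null spaces of the compression of $A$ to $\mathcal S$. Denote their common dimension by $\nu(\mathcal S)$. Three of the quantities in (1.1) are then

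$$\nu_j=\nu(\mathcal S_j)=jL-\operatorname{rank}H_j,\qquad d_j=\nu(\mathbb K_j(A,F_0)),\qquad \delta_j=jL-\dim\mathbb K_j(A,F_0).$$

The columns of $F_{j-1}$ lie in $\mathcal S_j$. Hence, for $u\in\mathbb F^L$,

$$\|F_ju\|=\|F_{j-1}u\|\iff F_{j-1}u\in\mathcal N'(\mathcal S_j).\tag{2.2}$$

Thus $\nu_j=0$ excludes the stagnation of every nonzero combination of residual columns. If $F_{j-1}$ has rank $L$, its range is $\mathcal S_j\cap(A\mathcal S_{j-1})^\perp$, where $\mathcal S_0=\{0\}$. The stagnating vectors $u$ then form a space of dimension exactly $\nu_j$. In the language of [14], $\nu_j$ counts the zero cosines in the CS-decomposition of the $j$th orthogonal transformation.

### 2.3. Dimension of semialgebraic sets

A set is semialgebraic if it can be defined by real polynomial equations and inequalities, Boolean operations and quantifiers over real variables. We write $\dim_{\mathbb R}$ for its dimension and use the following facts; see [2, Section 2.8] and [4, Chapter 4].

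**(D1)** Taking the closure preserves dimension, and the dimension of a finite union is the largest of the dimensions. A semialgebraic subset of a real vector space has full dimension if and only if it has an interior point, and if and only if it is not null.

**(D2)** Let $f$ be a semialgebraic map on a nonempty semialgebraic set $\mathcal X$. Then $\dim_{\mathbb R}f(\mathcal X)\le\dim_{\mathbb R}\mathcal X$, with equality if all fibers are finite. The points with infinite fiber form a semialgebraic set of dimension less than $\dim_{\mathbb R}\mathcal X$.

## 3. Main Results

There are two reasons why enlarging a subspace may fail to remove a null vector. We record them first. Most of this section then shows that, for the spaces (2.1), there is almost surely no third reason.

**Definition 3.1.** A subspace $\mathcal S$ is *coskew* if $\mathbb F=\mathbb R$ and $y^TA^{-1}y=0$ for all $y\in\mathcal S^\perp$. We set $\varepsilon(\mathcal S)=1$ if $\mathcal S$ is coskew and $n-\dim\mathcal S$ is odd, and $\varepsilon(\mathcal S)=0$ otherwise. We write $\varepsilon_j=\varepsilon(\mathcal S_j)$.

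Every subspace containing a coskew subspace is coskew. For $\mathbb F=\mathbb R$, the zero subspace is coskew exactly when $A^T=-A$.

**Lemma 3.2.** *Let $\mathcal U\subseteq\mathcal S$ be subspaces.*

1. *We have $\nu(\mathcal S)\ge\nu(\mathcal U)-(\dim\mathcal S-\dim\mathcal U)$.*
2. *If $\mathcal S$ is coskew, then $\nu(\mathcal S)\equiv n-\dim\mathcal S \pmod 2$. In particular, $\nu(\mathcal S)\ge\varepsilon(\mathcal S)$ for every $\mathcal S$.*

*Proof.* A vector $w\in\mathcal N(\mathcal U)$ lies in $\mathcal N(\mathcal S)$ as soon as $Aw\perp\mathcal S\cap\mathcal U^\perp$. This imposes at most $\dim\mathcal S-\dim\mathcal U$ linear conditions and proves the first statement.

Next, $A$ maps $\mathcal N(\mathcal S)$ onto $\{y\in\mathcal S^\perp:A^{-1}y\in\mathcal S\}$, the kernel of the compression of $A^{-1}$ to $\mathcal S^\perp$. (This is the nullity theorem [5].) If $\mathcal S$ is coskew, that compression is skew-symmetric and has even rank. ∎

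### 3.1. The case of one replacement vector

In this subsection we fix $m\ge1$ and a block $Z$, which may be zero, and we write

$$\mathcal U=\mathbb K_m(A,Z),\qquad \mathcal S(g)=\mathcal U+\mathbb K_m(A,g),\qquad d=\nu(\mathcal U).$$

We begin with the null vectors that $\mathcal S(g)$ inherits from $\mathcal U$.

**Lemma 3.3.** *For almost every $g$, the space $\mathcal N(\mathcal S(g))\cap\mathcal U$ has dimension $\max\{d-m,0\}$.*

*Proof.* The space consists of the $w\in\mathcal N(\mathcal U)$ with $Aw\perp\mathbb K_m(A,g)$. If $y_1,\dots,y_d$ is a basis of $A\mathcal N(\mathcal U)$, its dimension is therefore $d-\operatorname{rank}\Gamma(g)$, where

$$\Gamma(g)=[\,y_i^*A^kg\,]_{1\le i\le d,\ 0\le k<m}.$$

We claim that the $dm$ vectors $(A^*)^ky_i$ are independent. Otherwise $\sum_{k=0}^K(A^*)^k\eta_k=0$ with $K<m$, $\eta_k\in A\mathcal N(\mathcal U)$ and $\eta_K\ne0$. Take inner products with the columns of $A^{m-K}Z$. Every $\eta_k$ is orthogonal to $\mathcal U$, so only the last term remains, and $\eta_K^*A^mZ=0$. Thus $\eta_K$ is orthogonal to $\mathbb K_{m+1}(A,Z)$, which contains it. This contradiction proves the claim.

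The linear map $g\mapsto\Gamma(g)$ is therefore onto $\mathbb F^{d\times m}$, and $\Gamma(g)$ has full rank for almost every $g$. ∎

It remains to control new null vectors. These satisfy $w-p(A)g\in\mathcal U$ for a nonzero polynomial $p$ of degree less than $m$. The idea is to change variables from $g$ to $p(A)g$. We will see that the filtered vector and $w$ determine $g$ up to finitely many choices, so that dimensions can be compared. Roots of $p$ that are eigenvalues of $A$ cannot be inverted in this way, and the next lemma deals with them.

**Lemma 3.4.** *Let $c$ be a monic polynomial of degree less than $m$, and let*

$$\mathcal L_c=\{(h,y)\in\mathbb F^n\times\mathcal U^\perp:\ A^{-1}y-c(A)h\in\mathcal U\}.$$

1. *The space $\mathcal L_c$ has dimension $n$.*
2. *If $y^*h=y^*Ah=0$ for all $(h,y)\in\mathcal L_c$, then $y=0$ for all $(h,y)\in\mathcal L_c$.*

*Proof.* Let $\mathcal T$ be the smallest $A$-invariant subspace containing $\mathcal U$. Then $A\mathcal T=\mathcal T$. Dividing each monomial by $c$, with a remainder of degree less than $m$, gives

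$$\mathcal U+c(A)\mathcal T=\mathcal T.\tag{3.1}$$

For the first statement it suffices to show that the map $(h,y)\mapsto A^{-1}y-c(A)h$ from $\mathbb F^n\times\mathcal U^\perp$ to $\mathbb F^n/\mathcal U$ is onto. Let $x$ be orthogonal to $\mathcal U$, to $\mathcal R(c(A))$ and to $A^{-1}\mathcal U^\perp$. By (3.1), $x\perp\mathcal T$, and hence $A^{-*}x\perp\mathcal T$. The last orthogonality says that $A^{-*}x\in\mathcal U\subseteq\mathcal T$. Thus $x=0$, as required.

For the second statement we first show that $\mathcal U$ is invariant. By (3.1), the space

$$\mathcal H=\{h_0\in\mathcal T:c(A)h_0\in\mathcal U\}$$

has the same dimension as $\mathcal U$. Let $y\in\mathcal T\cap\mathcal U^\perp$. Since $A^{-1}y\in\mathcal T$, equation (3.1) provides $h$ with $(h,y)\in\mathcal L_c$. Then also $(h+h_0,y)\in\mathcal L_c$ for every $h_0\in\mathcal H$, and the hypothesis gives $y^*h_0=y^*Ah_0=0$. Consequently $\mathcal H$ and $A\mathcal H$ both lie in $\mathcal U$. It follows that $\mathcal H=\mathcal U$ and $A\mathcal U=\mathcal U$.

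Let $P$ be the orthogonal projector onto $\mathcal U^\perp$, let $M=PA|_{\mathcal U^\perp}$, and put $\Omega=Mc(M)$. By invariance, $PA=MP$, and $(h,y)\in\mathcal L_c$ if and only if $y=\Omega Ph$. The hypothesis yields

$$h^*\Omega^*h=0,\qquad h^*\Omega^*Mh=0\qquad(h\in\mathcal U^\perp).$$

If $\mathbb F=\mathbb C$, the first identity gives $\Omega=0$. If $\mathbb F=\mathbb R$, it gives $\Omega^T=-\Omega$, and the second then gives $M^T\Omega=\Omega M$. Hence

$$\Omega^T\Omega=M^Tc(M^T)\,\Omega=\Omega\,Mc(M)=\Omega^2=-\Omega^T\Omega,$$

so again $\Omega=0$. ∎

**Lemma 3.5.** *Let $\mathcal B=\{g:\mathcal N(\mathcal S(g))\not\subseteq\mathcal U\}$.*

1. *For almost every $g\in\mathcal B$ we have $\nu(\mathcal S(g))=1$.*
2. *If $\mathcal B$ is not null, then $\mathbb F=\mathbb R$ and $\mathcal U$ is coskew.*

*Proof.* Put $D=\dim_{\mathbb R}\mathbb F^n$. There are finitely many monic polynomials $c$ of degree less than $m$ all of whose complex roots are eigenvalues of $A$; we include $c=1$. For each of them, let $\mathcal I_c$ be the set of triples $(g,y,q)$ such that $q$ is a monic polynomial, $q(A)$ is nonsingular, $\deg c+\deg q<m$, and

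$$y\perp\mathcal S(g),\qquad A^{-1}y-c(A)q(A)g\in\mathcal U,\qquad y^*A^mg\ne0.\tag{3.2}$$

These sets are semialgebraic. Let $\mathcal I$ be their disjoint union.

*Step 1: a map with finite fibers.* Define $\Phi:\mathcal I_c\to\mathcal L_c$ by $\Phi(g,y,q)=(h,y)$ with $h=q(A)g$. The matrix $(zI-A)^{-1}(q(z)I-q(A))$ is a polynomial in $A$ of degree less than $m$, and $y\perp\mathbb K_m(A,g)$. Therefore

$$y^*(zI-A)^{-1}h=q(z)\;y^*(zI-A)^{-1}g.\tag{3.3}$$

The last factor is a nonzero rational function, because $y^*A^mg$ is a coefficient of its expansion at infinity. Its poles are eigenvalues of $A$, and none of these is a root of $q$. So every root of $q$ is a zero of the left side of (3.3), a nonzero rational function that depends only on $(h,y)$. Hence $(h,y)$ leaves finitely many choices for $q$, and each choice determines $g=q(A)^{-1}h$. By (D2) and Lemma 3.4,

$$\dim_{\mathbb R}\mathcal I_c=\dim_{\mathbb R}\Phi(\mathcal I_c)\le D.$$

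*Step 2: the case of equality.* On $\Phi(\mathcal I_c)$ we have

$$y^*A^kh=0\qquad(0\le k\le\deg c),\tag{3.4}$$

since $A^kq(A)g\in\mathbb K_m(A,g)$. Suppose that $\dim_{\mathbb R}\mathcal I_c=D$. Then $\Phi(\mathcal I_c)$ has an interior point in $\mathcal L_c$, and the real polynomial identities (3.4) hold on all of $\mathcal L_c$. If $\deg c\ge1$, Lemma 3.4 forces $y=0$, contrary to (3.2). So $c=1$. As $(A^{-1}y,y)\in\mathcal L_1$ for every $y\in\mathcal U^\perp$, we obtain

$$y^*A^{-1}y=0\qquad\text{for all }y\in\mathcal U^\perp.\tag{3.5}$$

Thus $\dim_{\mathbb R}\mathcal I\le D$, and equality implies (3.5).

*Step 3: passing from $\mathcal I$ to $\mathcal B$.* Let $\pi(g,y,q)=g$. Take $g\in\mathcal B$ and $w\in\mathcal N(\mathcal S(g))\setminus\mathcal U$. The nonzero vector $Aw$ lies in $\mathbb K_{m+1}(A,[Z,g])$ and is orthogonal to $\mathbb K_m(A,[Z,g])$. Hence $(Aw)^*A^m[Z,g]\ne0$. There are therefore points $g'=g+Zv$, arbitrarily close to $g$, with

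$$(Aw)^*A^mg'\ne0.\tag{3.6}$$

They satisfy $\mathcal S(g')=\mathcal S(g)$. After scaling $w$, we have $w-p(A)g'\in\mathcal U$ with $p$ monic of degree less than $m$. Factor $p=cq$, where $c$ collects the roots that are eigenvalues of $A$. Both factors are real if $\mathbb F=\mathbb R$. Then $(g',Aw,q)\in\mathcal I_c$. This shows that $\mathcal B$ lies in the closure of $\pi(\mathcal I)$.

Suppose in addition that $\nu(\mathcal S(g))\ge2$, and choose $w'\in\mathcal N(\mathcal S(g))$ independent of $w$. For all but finitely many scalars $\tau$, the vector $w+\tau w'$ lies outside $\mathcal U$ and satisfies (3.6). No two of these vectors are proportional, so $\pi^{-1}(g')$ is infinite. Thus $g$ lies in the closure of the set of points with infinite fiber. By (D1) and (D2) this closure is null, which proves the first statement.

If $\mathcal B$ is not null, then $\dim_{\mathbb R}\mathcal I=D$, and (3.5) holds. For $\mathbb F=\mathbb C$, polarization in (3.5) gives $A^{-1}\mathcal U^\perp\subseteq\mathcal U$. Then $\mathcal N(\mathcal S(g))\subseteq A^{-1}\mathcal U^\perp\subseteq\mathcal U$ for every $g$, and $\mathcal B$ would be empty. Hence $\mathbb F=\mathbb R$, and (3.5) says that $\mathcal U$ is coskew. ∎

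**Theorem 3.6.** *Let $\mathcal U=\mathbb K_m(A,Z)$ and $\mathcal S(g)=\mathcal U+\mathbb K_m(A,g)$. For almost every $g\in\mathbb F^n$,*

$$\nu(\mathcal S(g))=\max\{\nu(\mathcal U)-m,\ \varepsilon(\mathcal S(g))\}.$$

*Proof.* Lemma 3.2 gives "$\ge$" for every $g$. Lemma 3.3 gives "$\le$" for almost every $g\notin\mathcal B$. If $\mathcal B$ is not null, Lemma 3.5 shows that $\mathcal S(g)$ is coskew and that $\nu(\mathcal S(g))=1$ for almost every $g\in\mathcal B$. For these $g$, the congruence in Lemma 3.2 gives $\varepsilon(\mathcal S(g))=1$. ∎

### 3.2. The case of repeated breakdown

Theorem 3.6 requires $\mathcal U$ to be a block Krylov subspace of the same order as the added one. This holds if we add the spaces in (2.1) from the oldest to the newest. For arbitrary fixed integers $j\ge m_1\ge\dots\ge m_t\ge1$, put

$$\mathcal U_0=\mathbb K_j(A,F_0),\qquad\mathcal U_i=\mathcal U_{i-1}+\mathbb K_{m_i}(A,g_i)\quad(1\le i\le t).\tag{3.7}$$

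**Lemma 3.7.** *Almost surely, for $0\le i\le t$,*

$$\nu(\mathcal U_i)=\max\{\nu(\mathcal U_0)-m_1-\dots-m_i,\ \varepsilon(\mathcal U_i)\}.$$

*Proof.* The case $i=0$ is contained in Lemma 3.2. For $i\ge1$, fix $g_1,\dots,g_{i-1}$ and let the columns of $Z$ span

$$\mathbb K_{j-m_i+1}(A,F_0)+\sum_{l<i}\mathbb K_{m_l-m_i+1}(A,g_l).$$

Then $\mathcal U_{i-1}=\mathbb K_{m_i}(A,Z)$. The events involved are semialgebraic and hence measurable, so Theorem 3.6 and Fubini's theorem give

$$\nu(\mathcal U_i)=\max\{\nu(\mathcal U_{i-1})-m_i,\ \varepsilon(\mathcal U_i)\}\qquad\text{almost surely}.$$

Insert the formula for $i-1$. The term $\varepsilon(\mathcal U_{i-1})-m_i$ is at most zero and drops out of the maximum. ∎

We can now prove (1.1).

**Theorem 3.8.** *Let $A\in\mathbb F^{n\times n}$ be nonsingular, let $F_0\in\mathbb F^{n\times L}$, and let the replacement vectors be independent with densities on $\mathbb F^n$. Almost surely, for every $j\le n/L$,*

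$$jL-\operatorname{rank}H_j=\max\{d_j-\delta_j,\ \varepsilon_j\}.$$

*If $\mathbb F=\mathbb C$, this equals $\max\{d_j-\delta_j,0\}$, and no choice of replacement vectors gives a smaller nullity at any iteration.*

*Proof.* By (2.1), $\delta_j\le\sum_im_i$. Lemmas 3.7 and 3.2 give, almost surely,

$$\nu_j=\max\Big\{d_j-\sum_im_i,\ \varepsilon_j\Big\}\le\max\{d_j-\delta_j,\ \varepsilon_j\}\le\nu_j.\tag{3.8}$$

The last inequality holds for every choice of replacement vectors. ∎

Since $\delta_j$ grows after a breakdown while $d_j$ stays bounded, the first term soon disappears.

**Corollary 3.9.** *Suppose that the first replacement vectors, $p\ge1$ in number, are placed in $V_s$. Almost surely, for $k\ge1$ and $j=s+k-1\le n/L$,*

$$\nu_j\le\max\{L-(k+1)p,\ \varepsilon_j\}.$$

*In particular, the block FOM iterate exists if $(k+1)p\ge L$ and $\varepsilon_j=0$. For $\mathbb F=\mathbb C$ and $L\ge2$, it fails to exist in at most $L-2$ of the iterations $j\ge s$.*

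*Proof.* The increments $\ell_i=\dim\mathbb K_i(A,F_0)-\dim\mathbb K_{i-1}(A,F_0)$ are nonincreasing, because $A$ maps each quotient of consecutive Krylov subspaces onto the next. As $\ell_s=L-p$, we get $\delta_j\ge kp$. The space $A\mathcal N(\mathbb K_j(A,F_0))$ lies in $\mathbb K_{j+1}(A,F_0)$ and is orthogonal to $\mathbb K_j(A,F_0)$. Hence $d_j\le\ell_{j+1}\le L-p$. Now apply Theorem 3.8. ∎

Section 4.1 shows that this bound is attained. Stagnation of an individual column, called partial stagnation in [14], ends sooner: it ends as soon as a random vector is used.

**Corollary 3.10.** *Fix $u\in\mathbb F^L$. Almost surely, at every iteration $j\le n/L$ with $\delta_j>0$ and $\varepsilon_j=0$, either $F_{j-1}u=0$ or $\|F_ju\|<\|F_{j-1}u\|$.*

*Proof.* Work on the event (3.8), and suppose that $r=F_{j-1}u\ne0$ stagnates. By (2.2), $r\in\mathcal N'(\mathcal S_j)$, so $\nu_j>0$. Since $\varepsilon_j=0$, equation (3.8) gives $\nu_j=d_j-\delta_j$ and $\sum_im_i=\delta_j$. The vectors $A^kg_i$ with $0\le k<m_i$ are thus independent modulo $\mathcal U_0$.

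The subspace $\mathcal N'(\mathcal U_0)\cap(A\mathcal S_j)^\perp$ of $\mathcal N'(\mathcal S_j)$ has dimension at least $d_j-\delta_j$. It is therefore all of $\mathcal N'(\mathcal S_j)$, and $r\in\mathcal U_0$. Write $r=F_0u-Ax$ with

$$x\in\mathcal S_{j-1}=\mathbb K_{j-1}(A,F_0)+\sum_i\mathbb K_{m_i-1}(A,g_i).$$

Then $Ax\in\mathcal U_0$, and independence forces $x\in\mathbb K_{j-1}(A,F_0)$. Since $r\perp A\mathcal S_{j-1}$, it follows that $r$ is the projection of $F_0u$ onto $(A\mathbb K_{j-1}(A,F_0))^\perp$. This vector is not random. It is nonzero and orthogonal to $Ag_1$ with probability zero. ∎

### 3.3. The parity term in real arithmetic

Let $\mathbb F=\mathbb R$. We now relate $\varepsilon_j$ to the data $A$ and $F_0$.

The vectors $(g_1,\dots,g_i)$ for which the space $\mathcal U_i$ in (3.7) has maximal dimension form an open set $\mathcal G_i$ with null complement. The projector $P$ onto $\mathcal U_i^\perp$ is continuous on $\mathcal G_i$, and it is a rational function of these vectors on a dense open subset of full measure. The space $\mathcal U_i$ is coskew when $P(A^{-1}+A^{-T})P=0$, and it is $A$-invariant when $PA(I-P)=0$. Each of these properties therefore holds either on all of $\mathcal G_i$ or only on a null set.

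**Lemma 3.11.** *If $\mathcal U_t$ is almost surely coskew and $\mathcal U_0$ is not coskew, then some $\mathcal U_i$ with $i\ge1$ is almost surely both coskew and $A$-invariant.*

*Proof.* Let $i$ be the least index for which $\mathcal U_i$ is almost surely coskew, and suppose that $\mathcal U_i$ is not almost surely invariant. Choose a point of $\mathcal G_i$ at which $\mathcal U_i$ is not invariant and $\mathcal U_{i-1}$ is not coskew. Write $m=m_i$ and $\mathcal U_{i-1}=\mathbb K_m(A,Z)$ as in Lemma 3.7.

There is a vector $a_0\in\mathcal U_i^\perp$ that is not orthogonal to $A\mathcal U_i$. The space $\mathbb K_m(A^T,a_0)$ is orthogonal to the columns of $[Z,g_i]$. It has dimension $m$, since otherwise it would be $A^T$-invariant and we would have $a_0^TA^k[Z,g_i]=0$ for all $k$.

For $a\in\mathcal U_{i-1}^\perp$ near $a_0$, replace $g_i$ by its projection onto $\mathbb K_m(A^T,a)^\perp$. This projection is continuous in $a$ and equals $g_i$ at $a_0$, so the modified point is still in $\mathcal G_i$. The modified space $\mathcal U_i$ is thus coskew, and $a$ is orthogonal to it. Hence $a^TA^{-1}a=0$ on an open subset of $\mathcal U_{i-1}^\perp$, and therefore on all of it. This contradicts the choice of the point. ∎

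**Theorem 3.12.** *Let $\mathbb F=\mathbb R$ and $jL\le n$. Then $\varepsilon_j$ is almost surely constant, and the following hold.*

1. *We have $\varepsilon_j=0$ if $n-jL$ is even, or if $A+A^T$ has more than $jL$ positive or more than $jL$ negative eigenvalues.*
2. *If $n-jL$ is odd and $\mathbb K_j(A,F_0)$ is coskew, then $\varepsilon_j=1$ for every choice of real replacement vectors.*
3. *If $\mathbb K_j(A,F_0)$ is not coskew and every purely imaginary eigenvalue of $A$ has geometric multiplicity one, then $\varepsilon_j=0$ almost surely.*

*Proof.* Constancy follows from the discussion before Lemma 3.11. The matrix $A^{-1}+A^{-T}=A^{-1}(A+A^T)A^{-T}$ has the inertia of $A+A^T$. If it is definite on a subspace of dimension greater than $jL$, that subspace meets $\mathcal S_j^\perp$ nontrivially, and $\mathcal S_j$ is not coskew. This proves the first statement. The second holds because $\mathcal S_j\supseteq\mathbb K_j(A,F_0)$.

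For the third, suppose that $\varepsilon_j=1$ almost surely, and take $i$ from Lemma 3.11. Almost surely, $\mathcal U_i^\perp\supseteq\mathcal S_j^\perp\ne\{0\}$ is invariant under $A^{-T}$, and the restriction of $A^{-T}$ to it is skew-symmetric. So $A^T$ has a complex eigenvector $a$, belonging to a purely imaginary eigenvalue, with $a^Tg_i=0$. By hypothesis there are only finitely many such eigenvectors up to scaling. This event therefore has probability zero, a contradiction. ∎

It is classical that GMRES stagnates at every odd iteration for a real skew-symmetric matrix and a real right-hand side [3]. We obtain a converse, for every block size.

**Corollary 3.13.** *Let $A$ be real and nonsingular, and let $j,L\ge1$. If $\nu(\mathbb K_j(A,G))>0$ on a set of $G\in\mathbb R^{n\times L}$ of positive measure, then $A^T=-A$. In particular, if $A$ is not skew-symmetric, then for almost every real initial residual all FOM iterates exist and the GMRES residual norm decreases strictly until it is zero.*

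*Proof.* In (3.7), take $F_0=0$, $t=L$ and $m_1=\dots=m_L=j$, so that $\mathcal U_L=\mathbb K_j(A,G)$ with $G=[g_1,\dots,g_L]$. By Lemma 3.7, $\nu(\mathcal U_L)=\varepsilon(\mathcal U_L)$ for almost every $G$. Hence $\mathcal U_L$ is coskew on a set of positive measure, and thus almost everywhere.

If $A^T\ne-A$, Lemma 3.11 shows that some $\mathcal U_i$ with $i\ge1$ is invariant for almost every $G$. Permuting the columns of $G$, we see that the same holds for every sum of $i$ of the spaces $\mathbb K_j(A,g_l)$, and hence for $\mathcal U_L$. But $\nu$ vanishes on invariant subspaces of a nonsingular matrix, a contradiction. The last assertion is the case $L=1$ together with (2.2). ∎

**Remark 3.14.** The assumption of a density can be traded for a small failure probability. Let $\mathbb F=\mathbb R$, and let the entries of the $g_i$ be independent and uniform on a finite set $\Lambda\subset\mathbb R$. Iteration $j$ has its generic dimensions and rank if three nonzero minors do not vanish. Two of them, of degree at most $jL$, fix the dimension before and after replacement. The third, of degree at most $2jL$, is a minor of $K^TAK$, where $K$ lists the generators in (2.1). By the Schwartz–Zippel lemma [12], $H_1,\dots,H_J$ have the almost sure ranks of Theorem 3.8 with probability at least $1-2LJ(J+1)/|\Lambda|$.

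## 4. Examples

The following examples are computed exactly; we report no floating-point experiments. In the first two, $A$ is the cyclic shift, with $Ae_i=e_{i+1}$ and indices taken modulo $n$.

### 4.1. Random columns and total stagnation

Let $1\le p<L$ and $n=(L-p)N$, with $N$ large. Let $F_0$ consist of $e_1,e_{N+1},\dots,e_{(L-p-1)N+1}$ and $p$ zero columns. If $jL\le n$, then $j<N$, and the compression of $A$ to $\mathbb K_j(A,F_0)$ is a direct sum of $L-p$ nilpotent Jordan blocks. Hence $d_j=L-p$ and $\delta_j=jp$. With complex replacement vectors,

$$\nu_j=\max\{L-(j+1)p,\ 0\}\qquad\text{almost surely},$$

so Corollary 3.9 is sharp.

The totally stagnating problem of [14, Section 4.1] has $n=200$ and right-hand sides $e_1,e_{50},e_{100},e_{150}$. Append one real random column, so that $L=5$ and $j\le40$. Then $d_j=4$ and $\delta_j=j$. The eigenvalues of $A$ are simple, and $y=e_{48}+e_{49}$ is orthogonal to $\mathbb K_j(A,F_0)$ with $y^TA^{-1}y=1$. Thus $\varepsilon_j=0$ by Theorem 3.12. Almost surely the nullities are $3,2,1,0,0,\dots$, and all four residual norms decrease from the first iteration on.

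### 4.2. Stagnation after a breakdown

The problem of [14, Section 4.2] has $n=30$ and $F_0=[e_1,e_{25}]$. For $6\le j\le15$, the space $\mathbb K_j(A,F_0)$ is spanned by $e_{25},\dots,e_{30},e_1,\dots,e_j$. So $d_j=1$ and $\delta_j=j-6$, and the replacement vector enters in $V_7$. Since $n-2j$ is even, almost surely

$$\nu_1=\dots=\nu_5=2,\qquad\nu_6=1,\qquad\nu_7=\dots=\nu_{15}=0.$$

The triangular factor printed in [14] for iteration 11 is singular to working precision. The replacement vector is not given there, and we cannot account for that entry. One can check directly that $H_{11}$ is not always singular. Take $g=e_{12}+e_{16}+e_{20}$ and write a vector of $\mathcal N(\mathcal S_{11})$ as

$$w=u+\sum_{k=0}^4\gamma_kA^kg,\qquad u\in\mathbb K_{11}(A,F_0).$$

Orthogonality of $Aw$ to $\mathbb K_{11}(A,F_0)$ gives $u=\alpha e_{11}$ and $\gamma_4=0$. Orthogonality to $g,\dots,A^4g$ gives $\alpha+2\gamma_3=0$, $3\gamma_0+2\gamma_4=0$ and $\gamma_1=\gamma_2=\gamma_3=0$. Hence $w=0$.

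The progress can nevertheless be small, in agreement with the near-stagnation observed in [14]. Take $n$ large, $F_0=[e_1,e_{n-5}]$, a real standard Gaussian vector $g$, and $j=6+k$ with $k\ge1$ fixed. Let $Y$ consist of rows $j+2,\dots,n-5$ of $[Ag,\dots,A^kg]$, and let $\xi^T$ be its last row. The second residual column $r$ satisfies

$$1-\|r\|^2=\xi^T(Y^TY)^{-1}\xi.$$

The vector $\xi$ is standard Gaussian, and $Y^TY/n\to I$ in probability. Thus $n(1-\|r\|^2)$ converges in distribution to $\chi^2_k$ as $n\to\infty$.

### 4.3. Stagnation that real vectors cannot remove

Let $A=(\Omega+F_0Y^T)^{-1}$, where $\Omega$ is real skew-symmetric and $F_0,Y\in\mathbb R^{n\times L}$ are such that the inverse exists. Then $\mathcal R(F_0)$ is coskew, although $A$ need not be skew-symmetric. If $L$ is odd, for instance if $F_0=[b,0,0]$, then $H_j$ is singular at every other iteration, whatever real replacement vectors are used. With complex replacement vectors, Corollary 3.9 applies to the same data with $\varepsilon_j=0$.

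The eigenvalue hypothesis in Theorem 3.12 cannot be omitted. Let $J$ be the rotation of the plane by $\pi/2$, and take $A=\operatorname{diag}(1,J,J,J)$, $L=1$ and $F_0=e_7$. No space $\mathbb K_j(A,F_0)$ is coskew, because each is orthogonal to $e_1$ and $e_1^TA^{-1}e_1=1$. The first replacement vector enters at iteration 3. Hence $\mathcal S_5$ contains $(A^2+I)g_1$, which is almost surely a nonzero multiple of $e_1$. It follows that $\mathcal S_6$ is coskew and $\varepsilon_6=1$.

## 5. Conclusions

In exact arithmetic, the rank of the block Hessenberg matrix after random replacement is almost surely determined in advance. Each random dimension removes one null direction, and the only other effect is a single null direction forced by parity in real arithmetic. Unless that obstruction is present, random replacement ends the stagnation of individual columns at once and restores the block FOM iterates after a number of iterations bounded in terms of $L$ alone.

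These results concern exact stagnation. They give no lower bound on the progress per iteration, and Section 4.2 shows that the squared residual norm may decrease by only $O(1/n)$. We have also not treated real replacement vectors for complex data, or the replacement of vectors that are only nearly dependent.
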